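# Stationarity and Tails of Mixtures of Many Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a necessary and sufficient condition for the stationarity of a mixture of Gaussian autoregressions with logit weights. It holds at every lag $d\ge2$, for all but a vanishing proportion of the autoregressive coefficients, as the number of components grows and the weights divide the directions of the state space evenly. The condition involves one number $\kappa$, computed from the eigenvalues of short products of companion matrices. If $\kappa=0$ the series explodes. If $\kappa>0$ it is geometrically ergodic, and its $p$-th moment is finite exactly when $p<\kappa$. Power tails can therefore occur with Gaussian noise of bounded variance.

We also find the limiting distribution of $\kappa$, and hence an exact formula for the limiting size of the stationarity region.

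KEY WORDS: Mixtures of autoregressions, mixtures of experts, threshold models, geometric ergodicity, tail index, random matrix products, branching processes.

AMS Subject Classifications: Primary 62M10, 60J05; Secondary 60B20, 60J80.

## 1 Introduction

Our subject is the stability of the MixAR$(m,d)$ models of Zeevi, Meir and Adler [20]. Write $\mathbb X_t=(X_t,\dots,X_{t-d+1})^T$. Given the past, a component $I_t=j$ is drawn with probability $g_j(\mathbb X_{t-1})$, and then

$$X_t=\theta_j^T\mathbb X_{t-1}+\theta_{j,0}+\sigma_j\varepsilon_t,\qquad g_j(x)=\frac{\exp(a_j^Tx+b_j)}{\sum_{i=1}^m\exp(a_i^Tx+b_i)}.\tag{1.1}$$

Here $\sigma_j>0$ and the $\varepsilon_t$ are independent standard normal variables.

For $d=1$, it is shown in [20] that stability depends on only the two components that dominate at $\pm\infty$. For $d>1$ that paper gives a sufficient condition which ignores the weights, and its authors suspect it of being much too strong. Later conditions based on the joint spectral radius [12, 14] also ignore the weights.

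Sharp results are known when there is additional structure. With constant weights, (1.1) is a random coefficient model governed by a Lyapunov exponent [6, 11]. A similar theory covers threshold models whose noise grows with the state [8]. For noise of bounded variance, the closest work is that of Tjøstheim [19] and Boucher and Cline [5]. They assume that a large state passes cyclically through a collection of regions, and obtain conditions in terms of the matrix products around these cycles. Otherwise, even two-lag threshold models have complicated ergodicity regions [13]. Related stability problems are undecidable [1, 4], which discourages the search for a criterion valid at every parameter value.

We show that a simple exact criterion holds at *most* parameter values when there are many components, the setting advocated in [20]. No cyclic structure is assumed. The criterion also determines which moments are finite.

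Section 2 specifies the class of models and defines $\kappa$. Section 3 states the criterion, Section 4 measures the stationarity region, and Section 5 has examples. The proofs occupy the Appendix.

## 2 The model and its cycles

Let $A(\theta)$ be the companion matrix, $A(\theta)x=(\theta^Tx,x_1,\dots,x_{d-1})^T$, and put $A_j=A(\theta_j)$. Let $S$ be the unit sphere of $\mathbb R^d$, with geodesic distance. Far from the origin, component $j$ is used in the directions belonging to its *cell*

$$C_j=\{x\in S:\ a_j^Tx=\max_i a_i^Tx\}.$$

A nonzero vector is said to lie in a cell if its direction does. Components with nonempty cells are called *extreme*.

We call the gate $(a_1,\dots,a_m)$ **$(h,M)$-regular** if the $a_j$ are distinct, each cell has diameter at most $h$, and each subset of $S$ of diameter at most $h$ meets at most $M$ cells. For example, take a maximal $h/2$-separated subset of $S$ and multiply it by any positive constant, however small. Then $M$ depends only on $d$. We keep $M$ fixed and let $h\to0$, so the number of extreme components is of order $h^{-(d-1)}$.

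To give a meaning to "most", fix a probability measure $\nu$ on $\mathbb R^d$ with a bounded density and a compact support on which the last coordinate does not vanish. Under $\mathbf P$, the vectors $\theta_j$ of the extreme components are independent with law $\nu$. They are drawn once and then held fixed. When $\nu$ is uniform on a box, $\mathbf P$ is normalized volume.

A **cycle** consists of indices $j_1,\dots,j_k$, a point $u\in S$ and a number $\lambda>0$ such that

$$A_{j_{t-1}}\cdots A_{j_1}u\ \text{ lies in } C_{j_t}\quad(1\le t\le k),\qquad A_{j_k}\cdots A_{j_1}u=\lambda u .$$

It is *explosive* if $\lambda>1$. For a matrix with eigenvalues $\lambda_1,\dots,\lambda_d$, the **index** of a real eigenvalue $\lambda>1$ is

$$\frac1{\log\lambda}\sum_{i=1}^d\log^+\frac{|\lambda_i|}{\lambda}.\tag{2.1}$$

The index of an explosive cycle is that of $\lambda$ as an eigenvalue of $A_{j_k}\cdots A_{j_1}$. It vanishes exactly when $\lambda$ is the spectral radius, and is unchanged if the cycle is rotated or repeated. Define

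$$\kappa=\inf\{\text{indices of explosive cycles}\},\qquad \inf\emptyset=\infty.$$

## 3 Stationarity and ergodicity

Consider first $d=1$, with extreme slopes $\theta_1$ and $\theta_m$. Every explosive cycle has index zero, so $\kappa>0$ means $\theta_1\le1$, $\theta_m\le1$ and $\theta_1\theta_m\le1$. Up to its boundary, this is the condition of Theorem 3.1 of [20]. For longer lags we have the following.

**Theorem 3.1** *Fix $d\ge2$, $M$ and $\nu$. There is a function $\epsilon(h)$, tending to $0$ with $h$, such that for every $(h,M)$-regular gate the statements below hold outside a set of $\mathbf P$-probability at most $\epsilon(h)$. They hold simultaneously for all $\theta_{j,0}$, $b_j$, $\sigma_j$, and all coefficients of the non-extreme components.*

*(i) If $\kappa=0$, then $|\mathbb X_t|\to\infty$ almost surely from every initial state. There is no stationary distribution.*

*(ii) If $\kappa>0$, there is a unique stationary distribution $\pi$. There is $\rho>1$ such that, from every initial state, the law of $\mathbb X_t$ is within $O(\rho^{-t})$ of $\pi$ in total variation.*

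*(iii) If $\kappa>0$ and $p>0$, then $\mathbb E_\pi|X_t|^p<\infty$ if and only if $p<\kappa$. Moreover*

$$\lim_{r\to\infty}\frac{\log\mathbb P_\pi(|X_t|>r)}{\log r}=-\kappa .$$

Thus, for most models, stationarity, geometric ergodicity and the existence of a stationary law with some finite moment are equivalent.

To interpret (2.1), suppose that the process follows an explosive cycle for $n$ turns. It grows by the factor $\lambda^n$. To remain on the cycle it must begin with unusually small coordinates in all faster growing directions, and this has probability of order $\prod_{|\lambda_i|>\lambda}(\lambda/|\lambda_i|)^n$. The main work is to prove that there is no cheaper route to large values.

When $0<\kappa<\infty$, the homogeneous noise-free system has exponentially diverging orbits. These models are therefore outside the scope of methods that deduce ergodicity from a stable skeleton [7]. For deterministic piecewise linear maps, Simpson [18] studies the analogous gap between stability of all orbits and of almost all orbits.

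The only property of the weights that we use is $g_j(x)\le C\exp(a_j^Tx-\max_i a_i^Tx)$. The theorem therefore also covers threshold models whose regime is the maximizer of $a_j^Tx+b_j$.

The result is asymptotic, and we have no rate for $\epsilon(h)$. It does not settle every model with a prescribed small $m$, nor families in which the $\theta_j$ are tied to one another.

## 4 The size of the stationarity region

Let $B_1,B_2,\dots$ be independent copies of $B=A(\theta)$, $\theta\sim\nu$. Put $\Pi_k=B_k\cdots B_1$ and $\gamma=\lim k^{-1}\mathbf E\log\|\Pi_k\|$. For $0\le p\le\infty$ define

$$\Lambda(p)=\sum_{k=1}^\infty\frac2k\,\mathbf E\,\#\{\text{real eigenvalues }\lambda>1\text{ of }\Pi_k\text{ with index at most }p\}.\tag{4.1}$$

**Theorem 4.1** *As $h\to0$, uniformly over $(h,M)$-regular gates,*

$$\mathbf P(\kappa>p)\to e^{-\Lambda(p)}\quad(0\le p<\infty),\qquad \mathbf P(\kappa=\infty)\to e^{-\Lambda(\infty)}.$$

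*If $\gamma<0$ then $\Lambda(\infty)<\infty$, and if $\gamma\ge0$ then $\Lambda(0)=\infty$. For each $\epsilon>0$ there is an $L$ such that, for small $h$, the cycles of length at most $L$ determine $\kappa$ with probability at least $1-\epsilon$.*

The proportion of stationary models thus tends to $e^{-\Lambda(0)}$, whatever the regular gate. It is positive exactly when $\gamma<0$, but it need not then equal one. Since the image of a cell meets boundedly many cells, the last assertion reduces the calculation of $\kappa$ to $O(m)$ eigenvalue problems of size $d$.

The factor $1/k$ is familiar from random mappings of a finite set, whose $k$-cycles are asymptotically Poisson with mean $1/k$ (cf. [9]). That analogy guides the proof. The difference is that a cell is generally mapped across several cells.

## 5 Examples

In both examples $\nu=(1-q)\nu_0+q\nu_1$, where $\nu_0$ and $\nu_1$ are uniform on small balls, the first centred at a stable autoregression. In a suitable norm all matrices from $\nu_0$ are contractions, so $\gamma<0$ for small $q>0$.

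### 5.1 Stable components

Let $d=2$, with centres $(1,-\frac12)$ and $(-1,-\frac12)$. Every component is stable. The product of the two central matrices has eigenvalues $-1\pm\sqrt3/2$, so the term $k=4$ of $\Lambda(0)$ is positive. The limiting proportion of stationary models lies strictly between $0$ and $1$.

The joint spectral radius of the $A_j$, however, exceeds one with probability tending to one. Conditions that force it to be less than one, including Theorem 3.2 of [20], recognize a vanishing share of the stationary models.

### 5.2 Power tails

Let $d\ge2$, and centre $\nu_1$ at an autoregression whose two largest characteristic roots are $3$ and $2$, both simple. The root near $2$ has index near $\log(3/2)/\log2<1$. Hence a positive limiting proportion $e^{-\Lambda(0)}-e^{-\Lambda(1)}$ of the models is geometrically ergodic with $\mathbb E_\pi|X_t|=\infty$.

## A Proofs of Theorems

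The plan is as follows. Step 1 collects facts about $\Pi_k$. Step 2 shows that, when $\gamma<0$, noise-free orbits contract unless they pass through short loops of cells. Steps 3 and 4, the core of the proof, show that an orbit cannot enter a short loop after its first few moves. Excursions along different cycles therefore cannot be chained together. Step 5 restores the noise, and Step 6 counts cycles.

Put $D=d-1$. Invertible matrices act on $S$ by $x\mapsto Ax/|Ax|$, and $K$ is a Lipschitz constant for this action on the support of $B$. Let $\Gamma$ be the set of points belonging to more than one cell. We always take $h$ small. Outside Step 5, constants $c,C$ depend only on $d,M,\nu$ and any indicated subscripts.

A *word* $w=j_1\dots j_k$ is a string of extreme indices, and $A_w=A_{j_k}\cdots A_{j_1}$. It is *simple* if its letters are distinct. It is *admissible* if some $x\in S$ satisfies $A_{j_{t-1}}\cdots A_{j_1}x\in C_{j_t}$ for all $t\le k$. A *loop* is a simple word such that $A_{j_t}C_{j_t}$ meets $C_{j_{t+1}}$ for every $t$ modulo $k$. To compute an expected number of simple words, we may replace $A_{j_t}$ by $B_t$ in every word.

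### Step 1: Random products

**Lemma A.1**

*(a) $\Pi_d$ and $\Pi_d^{-1}$ have bounded densities with compact support in $GL_d(\mathbb R)$. For $t\ge d$, the image under $\Pi_t^{\pm1}$ of a fixed point of $S$, or of a fixed subspace, has density at most $C$ with respect to the uniform law.*

*(b) The ratios of consecutive singular values of $\Pi_N$ tend to infinity almost surely. If $E$ is an independent uniform subspace of codimension $k$, the density of $\Pi_NE$ converges uniformly to the bounded density of a law $\mu_k$. This law is preserved by applying an independent copy of $B$.*

*(c) For $x,y\in S$ and $x'=(x_1,\dots,x_{d-1})$, we have $\mathbf P(\operatorname{dist}(Bx,y)\le\delta)\le C\delta/|x'|$. This probability is also at most $C\delta/\eta$ if $y$ is at distance at least $\eta\ge2\delta$ from $\pm e_1$.*

*(d) Let $q_l(u,\delta)=\mathbf P(\operatorname{dist}(\Pi_lu,u)\le\delta)$, $l\ge1$. Then $q_l\le C\delta$ and $\int_Sq_l\,du\le C\delta^D$. In a fixed neighbourhood of $\pm e_1$, $q_l\le C\delta^D$.*

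*(e) Almost surely, every power of $\Pi_k$ has distinct eigenvalues, $1$ is not an eigenvalue of $\Pi_k$, and no real eigenvector of $\Pi_k$ lies in a prescribed hyperplane.*

**Proof.** (a) Read from the bottom, the $t$-th row of $\Pi_d$ is the first row of $B_t$ times $\Pi_{t-1}$. Given the earlier rows it has a bounded density, because $|\det\Pi_{t-1}|$ is bounded below. Inversion is smooth. For the last assertion, condition on all but the $d$ factors that act last.

(b) By (a), the support of $B$ generates a Zariski dense semigroup in $GL_d(\mathbb R)$. For compactly supported laws this implies that the $d$ Lyapunov exponents are distinct [10], which gives the first claim. By Oseledets' theorem, applied to the transposes, the leading left singular subspace of $B_1\cdots B_N$ of dimension $d-k$ converges almost surely. The distance from $B_1\cdots B_NE$ to this subspace tends to zero in probability. So $\Pi_NE$ converges in law, and the limit is stationary.

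Let $f_N$ and $\psi$ be the densities of $\Pi_NE$ and $\Pi_d$. For $N\ge d$ we have $f_N\le C$, and a change of variables gives, for every orthogonal $R$,

$$|f_{N+d}(RF)-f_{N+d}(F)|\le C\|\psi(R\,\cdot)-\psi\|_1 .$$

The densities are thus eventually equicontinuous, and converge uniformly.

(c) We have $Bx=(z,x')$, where $z$ is bounded and has a bounded density. As $z$ varies, the direction moves along half a great circle at speed at least $c|x'|$. In the second case, the event forces $|x'|\ge c\eta$.

(d) For $l\ge d$ use (a). For $l<d$, the first $l$ coordinates of the vector $\Pi_lu$ have a bounded joint density, and the rest are $u_1,\dots,u_{d-l}$. The event forces $|\Pi_lu-\lambda u|\le C\delta$ for one of $O(1/\delta)$ values of $\lambda$ in a compact interval. For each value this has probability at most $C\delta^l$. It is impossible unless $|u_i-\lambda u_{i+l}|\le C\delta$ for all $i\le d-l$. Such $u$ have measure at most $C\delta^{d-l}$ and, for small $\delta$, stay away from $\pm e_1$. Away from $\pm e_1$, (c) applied to the last factor gives $q_l\le C\delta$.

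(e) Each assertion follows from the nonvanishing of a polynomial in the coefficients. For the hyperplane $\ell^\perp$, use $\det[\ell,\Pi_k^T\ell,\dots,(\Pi_k^T)^{d-1}\ell]$. To see that these polynomials are nonzero, take all factors equal, with generic positive characteristic roots $z$. The eigenvectors are then $(z^{d-1},\dots,z,1)^T$. ■

### Step 2: Long loops contract

**Lemma A.2** *Suppose $\gamma<0$ and put $\beta=|\gamma|/2$. The probability of the following statement tends to one as $L\to\infty$, uniformly in $h$ and the gate.*

**(T1)** *If $w=j_1\dots j_k$ is simple, $s\le k-L$, and $j_1\dots j_kj_s$ is admissible, then $\|A_w\|\le e^{-\beta k}$.*

**Proof.** Let $L\ge d$, fix $k$ and $s$, and replace $A_{j_t}$ by $B_t$. Put $r=k-d+1$. We claim that almost surely at most $Ch^{-D}k^{2D}$ words $j_1\dots j_r$ are admissible for $B_1,\dots,B_{r-1}$.

Recall that $N$ linear forms on $\mathbb R^d$ have $O(N^D)$ sign patterns. The hyperplanes $x_i=\tau x_l$, with $\tau$ in a grid of $[-1,1]$ of mesh $ch$ containing $0$ and $\pm1$, cut $S$ into faces of diameter at most $h$. Their preimages under $\Pi_0,\dots,\Pi_{r-1}$ cut it into $O((k/h)^D)$ faces. On each of these, $\Pi_{t-1}x$ has at most $M$ possible cells. The cells containing it are determined by the signs of at most $M^2$ forms $(a_i-a_j)^T\Pi_{t-1}x$. This gives $O(k^D)$ patterns per face.

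A pattern yields several words only through visits to $\Gamma$. By Lemma A.1(a), any $d$ of these forms taken at times at least $d$ apart are almost surely linearly independent. So no orbit visits $\Gamma$ more than $d^2$ times, and each pattern yields at most $M^{d^2}$ words. This proves the claim.

Each such word already specifies $j_s$. It has at most $C$ completions, and has none unless $B_k\cdots B_rC_{j_r}$ meets $C_{j_s}$. By Lemma A.1(a), this has conditional probability at most $Ch^D$.

Finally, $\|\Pi_k\|>e^{-\beta k}$ forces $\|\Pi_{r-1}\|>ce^{-\beta k}$. That event has probability at most $Ce^{-ck}$, by Hoeffding's inequality for the log-norms of blocks of a large fixed length. The expected number of violations is therefore at most $C\sum_{k>L}k^{2D+1}e^{-ck}$. ■

### Step 3: A branching process of convex sets

A *piece* is a nonempty compact convex subset of $S$ of diameter at most $h$. It is *polar* if it comes within $\sqrt h$ of $\pm e_1$. Consider the following branching process, started from one piece. A non-polar piece $P$ draws a fresh independent copy $B^{(i)}$ of $B$ for each cell $C_i$. Its children are the nonempty sets $C_i\cap(B^{(i)})^{-1}P$. Polar pieces have no children.

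Let $p_i(P)=\mathbf P(BC_i\cap P\ne\emptyset)$. Regularity and Lemma A.1(c) give, for non-polar $P$,

$$\sum_ip_i(P)\le C,\qquad \max_ip_i(P)\le C\sqrt h.\tag{A.1}$$

Every piece is therefore childless with probability at least some fixed $q\in(0,1)$. Below, *tight* means bounded in probability, uniformly over small $h$, the gate and the initial piece.

**Lemma A.3** *The total number of pieces is tight.*

**Proof.** We use the classical martingale argument for the extinction of a critical process, in almost-supermartingale form (cf. [16]), once in each dimension $k=D,\dots,0$.

For $\varphi\ge0$ with $\varphi(\emptyset)=0$, put $\mathcal L\varphi(P)=\mathbf E\sum_i\varphi(C_i\cap B^{-1}P)$. Let $G_t=B_t^{-1}\cdots B_1^{-1}$, which has the law of $\Pi_t^{-1}$. Then $\mathcal L^N\varphi(P)$ is the expected sum of $\varphi$ over the *fragments*

$$G_N\Big(P\cap\bigcap_{t=1}^NG_t^{-1}C_{i_t}\Big),$$

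indexed by $i_1,\dots,i_N$. With $E_k$ an independent uniform subspace of codimension $k$, define

$$V_k(P)=h^{-k}\mathbf P(E_k\cap P\ne\emptyset),\quad U_k(P)=h^{-k}\mu_k\{E:E\cap P\ne\emptyset\},\quad W_k=\sqrt{V_kV_{k-1}} .$$

On pieces, $V_0=U_0=1$, $V_d=0$ and $U_k\le CV_k$.

Project a piece centrally onto the tangent plane at one of its points. Let $h\ell_1\ge\dots\ge h\ell_D\ge0$ be the semi-axes of its John ellipsoid. Crofton's formula [17] identifies the invariant measure of the codimension $k$ flats meeting a convex body with a constant times its $k$-th intrinsic volume. Hence $V_k\asymp\ell_1\cdots\ell_k$. On pieces, for $1\le k\le D$, it follows that

$$V_{k+1}\le CV_k\le C',\qquad V_{k+1}V_{k-1}\le CV_k^2,\qquad W_k\ge cV_k^{1-1/(2k)}\ge c'U_k^{1-1/(2k)} .\tag{A.2}$$

*1. The effect of the matrices.* Stationarity of $\mu_k$ gives $\mathbf EU_k(B^{-1}P)=U_k(P)$. We show that, given $\epsilon>0$, for large $N$, small $h$ and $1\le k\le D$,

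$$\mathbf EV_k(G_NP)\le U_k(P)+\epsilon V_k(P),\qquad \mathbf EW_k(G_NP)\le\epsilon W_k(P).\tag{A.3}$$

The first inequality follows from Lemma A.1(b). For the second, write $G_N=HG_d$. By Lemma A.1(a), the law of $G_d$ is at most $C$ times that of $RG$, where $R$ is Haar orthogonal and $G$ is independent with compact support in $GL_d(\mathbb R)$. The set $Q=GP$ has diameter at most $Ch$. Also $V_l(Q)\le CV_l(P)$ for every $l$, since $G^{-1}E_l$ has a bounded density.

Fix $H$ and $Q$. Rotation invariance gives $\mathbf E_RV_l(HRQ)=V_l(Q)$. Let $F$ be the span of the $d-k$ right singular vectors of $H$ with the smallest singular values. Let $\mathcal N$ be the event that $RQ$ comes within $\eta$ of $F\cap S$, where $\eta\ge Ch$.

Off $\mathcal N$, the subspace $H^{-1}E_k$ can meet $RQ$ only if it contains a unit vector farther than $\eta$ from $F\cap S$. Let $\epsilon_H$ be the probability that it contains one. Then

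$$\mathbf E_R[V_k(HRQ);\mathcal N^c]\le\epsilon_HV_k(Q),$$

and $\mathbf E\epsilon_H\to0$ as $N\to\infty$, by the singular value gaps in Lemma A.1(b).

Next fix $E'=H^{-1}E_{k-1}$. Since $\dim E'>\dim F$, it contains a unit vector $v\perp F$. On $\mathcal N$ we have $|v^Ty|\le2\eta$ throughout $RQ\cap E'$. Conditional on being nonempty, this set has a law invariant under the orthogonal group of $E'$. So $\mathcal N$ has conditional probability at most $C\eta$, and

$$\mathbf E_R[V_{k-1}(HRQ);\mathcal N]\le C\eta V_{k-1}(Q).$$

Cauchy–Schwarz on $\mathcal N$ and on $\mathcal N^c$ gives $\mathbf E_RW_k(HRQ)\le(C\sqrt\eta+\sqrt{\epsilon_H})W_k(Q)$. Choosing $\eta$, and then $N$, proves (A.3).

*2. The effect of the cuts.* By regularity, the $\delta$-neighbourhood of $\Gamma$ has measure at most $C\delta/h$. For $t\ge d$, the image under $G_t$ of a set of diameter $\delta$ therefore meets $\Gamma$ with probability at most $C_t\delta/h$. A uniform hyperplane meets a convex set of diameter $\delta$ with probability at least $c\delta$, so $\mathbf E\operatorname{diam}(P\cap E_k)\le Ch^{k+1}V_{k+1}(P)$. Consequently

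$$\mathbf P\big(G_t(P\cap E_k)\text{ meets }\Gamma\big)\le C_th^kV_{k+1}(P),\qquad t\ge d,\quad 0\le k\le D.\tag{A.4}$$

Given the matrices, $E'=G_N^{-1}E_k$ has density at most $C_N$. If the connected sets $G_t(P\cap E')$, $d\le t\le N$, all miss $\Gamma$, each meets at most one cell. In that case $E_k$ meets at most $C_0$ fragments, where $C_0$ counts the choices of $i_1,\dots,i_{d-1}$ and *does not depend on $N$*. In any case it meets at most $C_N$ fragments. Thus

$$\sum_{\text{fragments}}V_k\le C_0V_k(G_NP)+Y_k,\qquad Y_k\ge0,\quad \mathbf EY_k\le C_NV_{k+1}(P).$$

Fix $N$ so that (A.3) holds with $\epsilon=1/(4C_0)$. Use $\sum W_k\le(\sum V_k\sum V_{k-1})^{1/2}$ and $V_l(G_NP)\le C_NV_l(P)$. The terms involving $Y_k$ or $Y_{k-1}$ contribute at most $C_N(V_k+\sqrt{V_{k+1}V_{k-1}}+\sqrt{V_{k+1}V_k})$. By (A.2) we obtain, for $k\ge1$,

$$\mathcal L^NW_k\le\tfrac14W_k+C_1V_k,\qquad \mathcal L^NV_k\le\tfrac14V_k+C_0U_k+C_1V_{k+1}.$$

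Set $\Phi_k=W_k+4C_1V_k$. By the last part of (A.2), there is $\delta\in(0,1)$ such that $4C_1C_0U_k\le\frac14W_k$ whenever $U_k<\delta$. Hence

$$\mathcal L^N\Phi_k\le\tfrac12\Phi_k+C\big(1_{\{U_k\ge\delta\}}+V_{k+1}\big).\tag{A.5}$$

For $0\le k\le D$, put $J_k=\mathcal LU_k-U_k\ge0$. This excess comes only from subspaces that meet $B^{-1}P$ in several cells, so $J_k(P)\le Ch^{-k}\mathbf P(E_k\cap B^{-1}P\text{ meets }\Gamma)$. After $d$ steps there are at most $C$ fragments, all contained in $G_dP$. Changing variables in $E_k$ and using (A.4) with $t=d+1$ gives

$$\mathcal L^dJ_k\le CV_{k+1}.\tag{A.6}$$

*3. Downward induction.* Let $Z_n(\varphi)$ be the sum of $\varphi$ over generation $n$, let $Z(\varphi)=\sum_nZ_n(\varphi)$, and let $\mathcal F_n$ be the history up to generation $n$. We use the following fact.

(∗) *If $\varphi,\psi\ge0$, $\varphi$ is uniformly bounded, $\mathcal L^r\varphi\le\frac12\varphi+\psi$, and $Z(\psi)$ is tight, then $Z(\varphi)$ is tight.*

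Indeed, let $\chi_n$ be the indicator of $\sum_{l\le n}Z_l(\psi)\le b$. Then

$$\mathbf E\chi_{n+r}Z_{n+r}(\varphi)\le\tfrac12\mathbf E\chi_nZ_n(\varphi)+\mathbf E\chi_nZ_n(\psi).$$

Summing gives $\mathbf E\sum_n\chi_nZ_n(\varphi)\le2b+C_r\sup\varphi$, which proves (∗).

Suppose that $Z(V_{k+1})$ is tight, as it trivially is for $k=D$. By (A.6) and (∗), $Z(J_k)$ is tight. Write $u_n=Z_n(U_k)$ and $v_n=Z_n(J_k)$. Since $\mathbf E[u_{n+1}\mid\mathcal F_n]\le u_n+v_n$, stopping when $\sum v_n$ exceeds a large constant and applying the supermartingale maximal inequality shows that $\sup_nu_n$ is tight.

Call $P$ *fat* if $U_k(P)\ge\delta$. The sum $Y$ of $U_k$ over the children of a fat piece vanishes with probability at least $q$. Its mean is at most $y=\mathcal LU_k(P)\in[\delta,C]$. By strict convexity,

$$\mathbf Ee^{-Y}\ge q+(1-q)e^{-y/(1-q)}\ge(1+c)e^{-y}.$$

Independence, and Jensen's inequality for the other pieces, now give

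$$\mathbf E[e^{-u_{n+1}}\mid\mathcal F_n]\ge e^{-u_n}-v_n+ce^{-u_n-v_n}1_{\{\text{generation }n\text{ has a fat piece}\}} .$$

Sum this until $u_n$ or $\sum_{l\le n}v_l$ first exceeds $b$. The expected number of earlier generations with a fat piece is at most $(1+b)e^{2b}/c$, and each has at most $b/\delta$ fat pieces. So the total number of fat pieces is tight.

For $k\ge1$, (A.5) and (∗) show that $Z(V_k)$ is tight, and the induction continues. For $k=0$ every piece is fat, and the lemma follows. ■

### Step 4: Short loops cannot be entered late

**Lemma A.4** *For each $L$ and $\epsilon>0$ there is an $n$ such that, for small $h$, the following has probability at least $1-\epsilon$.*

**(T2)** *If an admissible word of length $n+1$ ends in a letter $j$ of a loop of length at most $L$, then its penultimate letter is the predecessor of $j$ on that loop.*

**Proof.** Suppose $j_1\dots j_k$ is a loop for $B_1,\dots,B_k$. Every $u$ within $h$ of $C_{j_1}$ satisfies $\operatorname{dist}(\Pi_ku,u)\le C_kh$. These $u$ have measure at least $ch^D$, and each serves at most $C_k$ loops. By Lemma A.1(d), the expected number of loops of length $k$ is at most $C_kh^{-D}\int q_k(u,C_kh)\,du\le C_k'$.

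The expected number having a polar cell is $o(1)$: rotate that cell to the first position and restrict the integral accordingly. If two cells of a loop are within $Kh$ of each other, then after a rotation $u$ is nearly fixed by two independent subproducts. The integrand becomes $q_lq_{k-l}$, and the expected number is again $o(1)$. We discard both kinds of loop.

Fix any remaining loop and condition on its matrices. Take its cells as roots. Let the children of a piece $P$ be the nonempty sets $C_i\cap A_i^{-1}P$ with $i$ off the loop. Explore one piece at a time, revealing $A_i$ when it produces a child. Call the exploration *clean* while all pieces found are non-polar and more than $Kh$ apart. In that case no $A_iC_i$ can meet two of them.

Suppose the exploration is clean and has found fewer than $n$ pieces. We compare its next step, at a piece $P$, with a step of the branching process.

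- A letter on the loop, or one that has already produced a child, produces none now. With fresh matrices, these letters would produce a child with probability at most $Cn\sqrt h$, by (A.1).
- The other matrices remain independent. Each is conditioned to avoid a set of probability at most $Cn\sqrt h$ that is disjoint from $\{A:AC_i\cap P\neq\emptyset\}$. Replacing them by fresh matrices changes the law of the children by at most $Cn\sqrt h\sum_ip_i(P)$ in total variation.
- With fresh matrices, a child falls within $Kh$ of a sibling or an earlier piece with probability at most $Cn\sqrt h$, by (A.1) and regularity.
- A polar child requires $Be_1$ or $-Be_1$ to be within $C\sqrt h$ of $P$. By Lemma A.1(c), the expected number of polar children is at most $C\sqrt h$.

So, until $n$ pieces are found, the exploration is clean and agrees with $k$ independent branching processes, except with probability $O(n^2\sqrt h)$. Apply Lemma A.3 and sum over the loops, whose expected number is bounded. For large $n$ and then small $h$, with probability at least $1-\epsilon$, no loop of length at most $L$ was discarded and all their explorations end clean with fewer than $n$ pieces.

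On this event, consider an admissible word of length $n+1$ ending in $j$, with a witnessing orbit $x_0,\dots,x_n$. Suppose its penultimate letter is not the predecessor of $j$. That letter is not on the loop, since the image of its cell would meet two roots. Hence $x_{n-1}$ lies in a piece of the first generation.

Inductively, $x_{n-t}$ lies in a piece of generation $t$. Indeed, a letter of the loop cannot intervene, since the image of its cell would meet both a root and another piece. Generation $n$ is then nonempty, a contradiction. ■

### Step 5: Restoring the noise

By Lemma A.1(e), the following holds almost surely.

**(T3)** *For each simple word $w$, every power of $A_w$ has distinct eigenvalues, $1$ is not an eigenvalue of $A_w$, and no eigenvector of $A_w$ lies in $\Gamma$.*

In this step the model is fixed, and constants may depend on it. The $d$-step transition density of $\mathbb X_t$ is bounded below on compact subsets of $\mathbb R^d\times\mathbb R^d$. Thus the chain is Lebesgue irreducible and aperiodic, and balls are small sets.

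For a simple word $w$ of length $k$, let $y_t$ be the linear process that uses the components of $w$ periodically, with the noise $\varepsilon_t$. Then

$$y_{sk}=A_wy_{(s-1)k}+\xi_s,$$

with i.i.d. Gaussian $\xi_s$. If $\lambda>1$ is an eigenvalue of $A_w$ with index $\kappa_0$, let $E^+$ be the real spectral subspace for the eigenvalues of modulus greater than $\lambda$. A superscript $+$ denotes the spectral projection onto $E^+$. With $e=\dim E^+$, (2.1) says

$$|\det(A_w|_{E^+})|=\lambda^{e+\kappa_0}.\tag{A.7}$$

**Proposition A.1** *Assume (T3), and let $(w,u,\lambda)$ be an explosive cycle with simple word and index $\kappa_0$. If $\kappa_0=0$, then $|\mathbb X_t|\to\infty$ almost surely. In general, any stationary law satisfies $\pi(|x|>r)\ge cr^{-\kappa_0}$ for $r\ge1$.*

**Proof.** Write $\mathbb R^d=\mathbb Ru\oplus E^-\oplus E^+$ as a sum of spectral subspaces. As $A_w$ is diagonalizable, $\|A_w^s|_{E^-}\|\le C\lambda^s$ and $\|A_w^{-s}|_{E^+}\|\le C\lambda^{-s}$.

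Fix a noise sequence with $|\varepsilon_t|\le t$ for all $t\geq 1$, an event of positive probability. Then $|\xi_s|\le Cs$. Consider the initial states

$$y_0=\tau u+v^-+v^+-\sum_{s\ge1}A_w^{-s}\xi_s^+,$$

where $T\le\tau\le2T$, $v^\pm\in E^\pm$, $|v^-|\le1$ and $|A_w^nv^+|\le\lambda^n$. They lie in a ball that does not depend on $n$ or the noise. By (A.7), their volume is at least $c\lambda^{-n\kappa_0}$. Solving the recursion gives

$$|y_{sk}-\tau\lambda^su|\le C\lambda^s\qquad(s\le n),$$

with $C$ independent of $T$ and $n$. The corresponding bound holds at intermediate times.

By (T3), applied to the rotations of $w$, each point of the cycle belongs to only one cell. For large $T$, each prescribed component in turn $s$ therefore has weight at least $1-C\exp(-cT\lambda^s)$. Fix $T$ so large that the product of these weights is at least $\frac12$ and $|y_{nk}|>\lambda^n$. Given the initial state and the noise, this product is the probability that the MixAR process uses the prescribed components up to time $nk$.

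Any stationary law has a density bounded below on the ball. Fubini's theorem gives $\pi(|x|>\lambda^n)\ge c\lambda^{-n\kappa_0}$.

If $\kappa_0=0$, then $E^+=\{0\}$ and we may take $n=\infty$. The probability that $|\mathbb X_t|\to\infty$ is then bounded below on every compact set of initial states. By Lévy's zero–one law, almost every path that visits some ball infinitely often would also tend to infinity. So almost no path does, and $|\mathbb X_t|\to\infty$ almost surely. ■

**Proposition A.2** *Assume (T1)–(T3) for some $L$, $n$ and $\beta>0$. Every explosive cycle is a repetition of one whose word is a loop of length at most $L$. If $0<p<\kappa$, the chain is geometrically ergodic and $\int|x|^p\,d\pi<\infty$.*

**Proof.** *1. The structure of words.* Call a loop *short* if its length is at most $L$, and call the letters of short loops *special*. Consider a sequence whose subwords of length at most $\max(m,n)+1$ are admissible. By (T2), if its $t$-th letter is special and $t>n$, then the letters in positions $n,\dots,t$ run around one short loop.

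Cut any stretch of non-special letters greedily into maximal simple blocks. Each block except the last is followed by one of its own letters. This closes a loop of length greater than $L$, so (T1) applies to the block.

The periodic word of an explosive cycle must therefore contain a special letter, and hence runs around a short loop $w$. By (T3), an eigenvector of a power of $A_w$ is an eigenvector of $A_w$. Its eigenvalue is positive, because a cell contains no antipodal points. This proves the first assertion.

*2. Good steps.* Call a step from $x$ to $\tilde x$ using component $j$ *good* if

$$|\tilde x-A_jx|\le\delta|x|\qquad\text{and}\qquad a_j^Tx\ge\max_ia_i^Tx-\delta|x|.$$

Normalize the initial state and let $\delta\to0$. By compactness, for small $\delta$ every string of at most $\max(m,n)+1$ good steps has an admissible word. Part 1 therefore applies to good steps. After decreasing $\delta$, any $t$ consecutive good steps with non-special letters multiply the norm by at most $Ce^{-\beta t/2}$.

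*3. Runs around a short loop.* Let $w$ be a short loop of length $k$. The vectors whose noise-free orbits follow $www\dots$, together with $0$, form a closed convex $A_w$-invariant cone $\mathcal K$ containing no line. Let $\lambda$ be the spectral radius of $A_w$ on the span of $\mathcal K$, with $\lambda=0$ if $\mathcal K=\{0\}$. If $\mathcal K\ne\{0\}$, the Perron–Frobenius theorem for cones [3] provides an eigenvector in $\mathcal K$ with eigenvalue $\lambda$. By (T3), either $\lambda<1$ or we have an explosive cycle, of index $\kappa_0>p$.

Given $\lambda'>\lambda$, choose $n_1$ so that $A_w^{n_1}$ has norm less than $(\lambda')^{n_1}$ on the span of $\mathcal K$. For some $n_2\ge n_1$ and small $\delta$, every good run of $n_2$ turns grows by at most $(\lambda')^{n_1}$ during its first $n_1$ turns. Otherwise a normalized limit, as $n_2\to\infty$ and $\delta\to0$, would give a vector in $\mathcal K$ contradicting the choice of $n_1$. Thus a good run of $s$ turns from $x$ ends with norm at most $C(\lambda')^s|x|$.

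On such a run $\mathbb X_t=y_t$. Suppose $\lambda>1$. The vector $y_{dk}$ is Gaussian with a nonsingular covariance not depending on $x$. So by (A.7), for $s\ge d$, the density of $y_{sk}^+$ is at most $C\lambda^{-s(e+\kappa_0)}$. The run therefore has probability at most $C((\lambda')^s|x|)^e\lambda^{-s(e+\kappa_0)}$.

Take $\lambda'$ close to $\lambda$. Whether $\lambda<1$ or $\lambda>1$, we obtain $\rho_0>1$ such that, for $|x|\ge1$,

$$\mathbb E_x\big[|\mathbb X_{sk}|^p;\text{ the first }sk\text{ steps are good and follow }w\big]\le C\rho_0^{-s}|x|^{p+d}.\tag{A.8}$$

There are finitely many short loops, so one $\delta$ serves them all.

*4. Return times.* Let $R\ge1$ and $|x|>R$. Let $\tau$ be the first $t\geq1$ such that step $t$ is bad or $|\mathbb X_t|\le R$. Before $\tau$, the path consists of at most $n$ initial steps, then a run around one short loop, then a non-special stretch. Either of the last two may be empty. Apply (A.8) to the run, summing over short loops, and part 2 to the last stretch. For some $\rho>1$,

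$$\mathbb E_x\sum_{t<\tau}\rho^t|\mathbb X_t|^p\le C_*|x|^{p+d},\tag{A.9}$$

where $\rho$ and $C_*$ do not depend on $R$.

A step from $z$ is bad with probability at most $Ce^{-c|z|}$. Hence

$$\eta(R)=\sup_{|z|>R}\mathbb E_z\big[|\mathbb X_1|^{p+d};\text{ the step is bad}\big]\to0\qquad(R\to\infty).$$

By (A.9), for large $R$,

$$\mathbb E_x\big[\rho^\tau|\mathbb X_\tau|^{p+d};\text{ step }\tau\text{ is bad}\big]\le\rho\,\eta(R)\,\mathbb E_x\sum_{t<\tau}\rho^t\le\tfrac12|x|^{p+d}.$$

Let $\sigma=\min\{t\ge1:|\mathbb X_t|\le R\}$. Restarting after each bad step and summing a geometric series gives $\mathbb E_x\sum_{t<\sigma}\rho^t|\mathbb X_t|^p\le2C_*|x|^{p+d}$.

It follows that $\mathbb E_x\sum_{t<\sigma}\rho^t(1+|\mathbb X_t|^p)$ is finite everywhere and bounded on the small set $\{|x|\le R\}$. For an irreducible aperiodic chain, this exponential moment of the return time implies geometric ergodicity from every state [15, Chapter 15]. The representation of $\pi$ by excursions from the small set [15, Theorem 10.0.1] gives $\int|x|^p\,d\pi<\infty$. ■

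### Step 6: Counting cycles

**Proof of Theorem 4.1:** Let $N_{L,p}$ count, up to rotation, the explosive cycles with index at most $p$ and a simple word of length at most $L$. Let $\Lambda_L(p)$ be (4.1) truncated at $k=L$.

*1. The Poisson limit.* Replace the matrices by $B_1,\dots,B_k$. By Lemma A.1(e), each relevant eigenvalue of $\Pi_k$ has two unit eigenvectors, and each of these determines exactly one word.

The $k$ points on the orbit of such an eigenvector are almost surely distinct. A coincidence would give a common fixed point in $S$ of two independent subproducts. The first has finitely many fixed points, and by Lemma A.1(d) the second almost surely fixes none of them. For the same reason, orbits arising from independent sequences of matrices are almost surely disjoint.

Points more than $h$ apart lie in different cells. By dominated convergence, the expected number of ordered $r$-tuples of counted cycles with pairwise disjoint letters tends to $\Lambda_L(p)^r$. Each letter belongs to at most $C_L$ counted cycles. So $N_{L,p}$ is at most a constant times the size of the largest disjoint family, and each of its moments stays bounded.

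On (T2), two counted cycles sharing a letter have the same word up to rotation. If they are distinct, two distinct unit eigenvectors of one product lie in one cell. By dominated convergence, the expected number of such occurrences tends to zero. By Lemma A.4, overlaps thus have vanishing probability. The factorial moments of $N_{L,p}$ therefore tend to $\Lambda_L(p)^r$, and $N_{L,p}$ is asymptotically Poisson with mean $\Lambda_L(p)$, uniformly in the gate.

*2. The case $\gamma<0$.* Here $\Lambda(\infty)\le\sum_k(2d/k)\mathbf P(\|\Pi_k\|>1)<\infty$. By Lemmas A.2 and A.4 and Proposition A.2, every explosive cycle repeats one counted by $N_{L,\infty}$, with probability arbitrarily close to one for large $L$ and small $h$. Let $h\to0$ and then $L\to\infty$.

*3. The case $\gamma\ge0$.* For each fixed $b$, we have $\mathbf P(\|\Pi_k\|\ge b)\ge\frac13$ for large $k$. This is clear if $\gamma>0$. If $\gamma=0$, we use the central limit theorem of [2]: $(\log\|\Pi_k\|-k\gamma)/\sqrt k$ has a nondegenerate centred normal limit when the law is compactly supported and generates a strongly irreducible semigroup with unbounded projective image. These hypotheses follow from Lemma A.1(a),(b).

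Conditioning on all but $d$ factors gives $\mathbf P(|\operatorname{tr}\Pi_k|<\eta\|\Pi_k\|)\le C\eta$. Fix a small $\eta$. If $Q$ has rank one, norm one and $|\operatorname{tr}Q|\ge\eta$, then $Q^2$ has the simple dominant eigenvalue $(\operatorname{tr}Q)^2$. Cover the compact set of such $Q$ by finitely many open balls, so small that a product of two matrices from one ball has a real dominant eigenvalue of at least $\eta^2/2$.

By Lemma A.1(b), for large $k$, with probability at least $\frac14$ we have $\|\Pi_k\|\ge2/\eta$ and $\Pi_k/\|\Pi_k\|$ lies in one of these balls. With probability at least $c$, both halves of $\Pi_{2k}$ do so for the same ball. Then $\Pi_{2k}$ has a real dominant eigenvalue of at least $2$.

Hence $\Lambda(0)=\infty$. By part 1, $N_{L,0}\ge1$, and so $\kappa=0$, with probability arbitrarily close to one for large $L$ and small $h$. ■

**Proof of Theorem 3.1:** If $\gamma\ge0$, we have just seen that with probability tending to one there is a cycle of index zero with a simple word. Proposition A.1 gives (i).

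If $\gamma<0$, Lemmas A.2 and A.4 show that, with probability tending to one, (T1)–(T3) hold for some $L$ and $n$. This event involves only the gate and the $\theta_j$ of the extreme components. On it, by Proposition A.2, $\kappa$ is infinite or is attained by a cycle with a simple word. Proposition A.1 gives (i), the lower bound on the tail, and the divergence of the moments of order $p\ge\kappa$. Proposition A.2 gives (ii) and the finiteness of the moments of order $p<\kappa$, and Markov's inequality then gives the upper bound on the tail. These bounds pass from $\mathbb X_t$ to $X_t$ because the coordinates of $\mathbb X_t$ have a common law under $\pi$. ■
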